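\documentclass{lmcs}
\usepackage{amsmath,amssymb}

\newcommand{\CAL}{\mathrm{CAL}}
\newcommand{\CALK}{\mathrm{CAL}_K}
\newcommand{\Arr}{\mathrm{Arr}}
\newcommand{\map}{\operatorname{map}}
\newcommand{\diff}{\operatorname{diff}}
\newcommand{\wrt}{\operatorname{write}}
\newcommand{\ite}{\operatorname{ite}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Interpolation in Combinatory Array Logic]{Quantifier-Free Interpolation in Combinatory Array Logic: A Classification of the Element Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when combinatory array logic with iterated diffs has quantifier-free interpolation. The element theory $T$ is any universal theory with a ground term of each sort, and the array language lifts its function symbols, if-then-else and its quantifier-free formulas pointwise. Without the constant-array constructor, plain and general quantifier-free interpolation are both equivalent to general quantifier-free interpolation for $T$. With that constructor, they hold exactly when, in addition, no quantifier-free formula of $T$ has the order property. Our arguments also recover the theorem of Raya and Ringeissen, which concerns uninterpreted relations without function symbols or constant arrays.
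\end{abstract}

\maketitle

\section{Introduction}

Interpolation-based model checkers extract candidate invariants from proofs that an error trace is infeasible (see \cite{Rum26} for a survey). The candidates are passed back to a solver, so it matters that they are quantifier-free. When the program manipulates arrays, it also matters that the quantifier-free language can speak about all cells at once.

Combinatory array logic \cite{dMB09} is such a language. Besides reads and writes, it has operators $\map_f$ and $\map_R$ that apply a function or a relation at every position, and a constructor $K(e)$ for the array with constant value $e$. Raya and Ringeissen \cite{RR26} proved that, once iterated diff functions are added, a part of this logic has general quantifier-free interpolation. Their theorem concerns uninterpreted relations and omits both $\map_f$ and $K$. The original version of their paper asks under which conditions one can interpolate over specific data theories.

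This paper gives necessary and sufficient conditions for the existence of interpolants. Pointwise operations require exactly that the data theory have general interpolation. Constant arrays impose one further condition, the quantifier-free form of model-theoretic stability.

\vspace{.25em}

\noindent\textbf{Related work.} The extensional theory of arrays lacks quantifier-free interpolants \cite{KMZ06}. Bruttomesso, Ghilardi and Ranise \cite{BGR12} restored them with a diff function, by amalgamating models in which arrays are functions. In \cite{BGR14} they characterised general interpolation by strong amalgamation. Iterated diffs come from \cite{GGKN23}, which studies contiguous arrays without pointwise operations. There, constant arrays help to obtain general interpolation, whereas in our setting they can destroy it. Diffs indexed by a relation were introduced in \cite{RR26}, the work closest to ours.

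Like \cite{BGR12,RR26}, we amalgamate by extending the arrays of each model to the indices of the other. Those proofs fill the new cells with a default value, unless the array differs from a shared one in finitely many places. A default value need not respect $\map_f$, $K$ or the axioms of a data theory, so we have to choose the contents of a new cell for all arrays simultaneously.

Hoenicke and Schindler \cite{HS19}, following an idea of Drews and Albarghouthi \cite{DA16}, showed that the array property fragment over the integers is not closed under interpolation. Our proof that stability is necessary adapts their counterexample. Most of our work goes into the converse, which says that this counterexample is the only obstacle created by constant arrays. The tools for it are versions of classical ideas from stability theory \cite{She90,Pil96,Poi01}.

\vspace{.25em}

\noindent\textbf{Contributions.} Let $T$ be a universal theory with a ground term of each sort. Write $\CAL(T)$ for the array theory with maps for the function symbols of $T$ and for if-then-else, and with maps and iterated diffs for all quantifier-free formulas of $T$. Write $\CALK(T)$ for its extension by $K$. We prove that
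\begin{itemize}
\item $\CAL(T)$ has quantifier-free interpolation if and only if it has general quantifier-free interpolation, if and only if $T$ has general quantifier-free interpolation (Theorem~\ref{thm:main}(1));
\item $\CALK(T)$ has either property if and only if $T$ has general quantifier-free interpolation and no quantifier-free formula of $T$ has the order property (Theorem~\ref{thm:main}(2));
\item the positive results persist when the indices carry a signature-disjoint universal theory with general quantifier-free interpolation (Proposition~\ref{prop:index}).
\end{itemize}
None of these results assumes stable infiniteness or convexity. For instance, arrays over linear arithmetic have general interpolation without $K$ and lose even plain interpolation with it, while arrays of bit-vectors have general interpolation in both cases. The theorem of \cite{RR26} reappears as Corollary~\ref{cor:rr}.

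\vspace{.25em}

\noindent\textbf{Paper organisation.} Sections~\ref{sec:prelim} and~\ref{sec:arrays} fix the logical notions and the array theories. Section~\ref{sec:example} shows on an example how stability produces an interpolant. Section~\ref{sec:glue} explains how models are extended and glued. Sections~\ref{sec:noK} and~\ref{sec:K} prove the positive results without and with constant arrays. Section~\ref{sec:class} proves the converses and treats concrete theories, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in many-sorted first-order logic with equality, $\top$ and $\bot$. All maps and tuples respect sorts. The sorts of a model are non-empty, but those of a substructure may be empty. We write $\vdash$ for entailment modulo the theory under discussion.

\begin{defi}
A theory has \emph{(plain) quantifier-free interpolation} if, whenever $\phi,\psi$ are quantifier-free and $\phi\land\psi\vdash\bot$, there is a quantifier-free $\theta$ in their common variables with $\phi\vdash\theta$ and $\theta\land\psi\vdash\bot$. It has \emph{general quantifier-free interpolation} if this remains true when $\phi,\psi$ contain additional free function and relation symbols, of which $\theta$ may use only the common ones.
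\end{defi}

\begin{defi}
Let $F_0,F_1$ be models of a theory with a common substructure $B$. An \emph{amalgam} is a model with embeddings of $F_0$ and $F_1$ that agree on $B$. It is \emph{strong} if the two images meet only in the image of $B$. The theory has \emph{(strong) amalgamation} if a (strong) amalgam always exists.
\end{defi}

After renaming, we always assume $F_0\cap F_1=B$, and we regard a strong amalgam as a common superstructure of $F_0$ and $F_1$.

\begin{thm}[\cite{Bac75,BGR14}]\label{thm:bgr}
A theory has quantifier-free interpolation if and only if it has amalgamation. It has general quantifier-free interpolation if and only if it has strong amalgamation.
\end{thm}

We shall often enlarge a model of a universal theory to meet a set of demands. This means treating the demands along a well-ordering and taking unions at limit stages. The unions are again models.

\begin{defi}
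A \emph{ladder} of length $n$ for $\varphi(\bar x;\bar y)$ consists of tuples $\bar u_1,\dots,\bar u_n$, $\bar v_1,\dots,\bar v_n$ in a model of $T$ such that $\varphi(\bar u_l,\bar v_m)$ holds exactly when $l\le m$. A formula with ladders of every length has the \emph{order property}. We call $T$ \emph{qf-stable} if no quantifier-free formula has the order property, however its variables are split.
\end{defi}

We use two textbook facts; see \cite[Chapter II, \S2]{She90} or \cite[Chapter 8]{TZ12}.

\begin{prop}\label{prop:count}
\begin{enumerate}
\item The formulas $\varphi(\bar x;\bar y)$ without the order property are closed under Boolean combinations.
\item Suppose that $\varphi(\bar x;\bar y)$ does not have the order property, and let $Y$ be a countable set of tuples in a model $F$. Then there are only countably many $P\subseteq Y$ for which $\{\varphi(\bar x,\bar v)\mid\bar v\in P\}\cup\{\lnot\varphi(\bar x,\bar v)\mid\bar v\in Y\setminus P\}$ is finitely satisfiable in $F$.
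\end{enumerate}
\end{prop}

For an ultrafilter $\cU$, the notation $(\cU k)\,P(k)$ means $\{k\mid P(k)\}\in\cU$. We write $F^{\cU}$ for the ultrapower of $F$, regarded as a superstructure of $F$, and $[a]_{\cU}$ for the class of a function $a$.

\section{Theories of Arrays}\label{sec:arrays}

Throughout, $T$ is a universal theory in a signature $\Sigma$. Let $\Delta$ be a set of quantifier-free $\Sigma$-formulas that contains $x=y$ for each sort and all variable-free $\Sigma$-literals. A \emph{$\Delta$-atom} is obtained from a member of $\Delta$ by substituting $\Sigma$-terms for its variables.

The theory $\Arr(T,\Delta)$ extends $T$ by one index sort and by an array sort for each sort of $\Sigma$. It has reads, writes, a function $\map_f$ for each function or constant symbol $f$ of $\Sigma$, and, for each $\varphi\in\Delta$, a predicate $\map_\varphi$ and index-valued functions $\diff^j_\varphi$ for $j\ge1$. Abbreviate $\diff^j_\varphi(\bar a)$ by $d_j$, and the formula $\lnot\varphi(\bar a[i])\land\bigwedge_{l<j}i\ne d_l$ by $\mathrm{new}_j(i)$. The added axioms are the universal closures of
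\begin{align*}
&\wrt(a,i,e)[i]=e, && i\ne k\to\wrt(a,i,e)[k]=a[k],\\
&\map_f(\bar a)[i]=f(\bar a[i]), && \map_=(a,b)\to a=b,\\
&\map_\varphi(\bar a)\leftrightarrow\varphi(\bar a[d_1]), && \mathrm{new}_j(i)\to\mathrm{new}_j(d_j),\\
&\mathrm{new}_{j+1}(d_{j+1})\lor d_{j+1}=d_j.
\end{align*}
Put $Z_\varphi(\bar a)=\{i\mid\lnot\varphi(\bar a[i])\}$. The axioms say that $\map_\varphi(\bar a)$ holds exactly when this set is empty, and that $(d_j)_{j\ge1}$ is a \emph{listing} of it. By this we mean a sequence that runs through distinct members of the set for as long as possible and then repeats its last value. A listing of the empty set is any constant sequence of indices. This is the semantics of iterated diffs intended in \cite{RR26}. The theory studied there is the case where $\Sigma$ consists of finitely many relation symbols of positive arity on one sort, $T$ has no axioms, and $\Delta$ consists of $x=y$ and the formulas $R(x_1,\dots,x_n)$.

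\begin{defi}\label{def:cal}
Suppose that $\Sigma$ has a ground term of each sort. Extend $T$ by the functions $\ite_\varphi(\bar x,y,z)$, for $\varphi$ quantifier-free, defined to be $y$ if $\varphi(\bar x)$ holds and $z$ otherwise. The theory $\CAL(T)$ is $\Arr(T,\Delta)$ for this extension, with $\Delta$ the set of all quantifier-free formulas. The theory $\CALK(T)$ has in addition a function $K$ for each element sort, with the axiom $K(e)[i]=e$.
\end{defi}

The functions $\ite_\varphi$ change neither substructures nor embeddings, and they can be eliminated from quantifier-free formulas of $T$. Hence they affect neither (strong) amalgamation nor qf-stability, and we keep the name $T$ for the extension. Lifting connectives and if-then-else is in the spirit of \cite{dMB09}, where these may be mapped like other functions. Example~\ref{exa:atoms} shows that, with function symbols, lifting atoms alone is not enough.

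\section{Motivating Example}\label{sec:example}

Fix a quantifier-free formula $\varphi(\bar x;\bar y)$ and consider the following formulas of $\CALK(T)$, where $K$ is applied to each entry of a tuple:
\begin{equation}\label{eq:pair}
\phi:=\map_\varphi\big(K(\bar d[i]),\bar c\big),\qquad
\psi:=\map_{\lnot\varphi}\big(\bar d,K(\bar c[j])\big).
\end{equation}
They say $\forall k.\,\varphi(\bar d[i],\bar c[k])$ and $\forall k.\,\lnot\varphi(\bar d[k],\bar c[j])$, so they disagree on $\varphi(\bar d[i],\bar c[j])$. Only $\bar c$ and $\bar d$ are shared. When $\varphi$ compares two integers, this is the pair of \cite{HS19}.

Given a quantifier-free condition on $\bar c[k]$, $\bar d[k]$ and some shared element terms, we can use $K$ and a diff to write a shared term that returns a solution $k$ whenever there is one. Define such terms $i_1,j_1,i_2,j_2,\dots$ alternately, where
\[
i_m\text{ searches for }\bigwedge_{l<m}\varphi(\bar d[k],\bar c[j_l]),\qquad
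j_m\text{ searches for }\bigwedge_{l\le m}\lnot\varphi(\bar d[i_l],\bar c[k]).
\]
Under $\phi$, every search $i_m$ succeeds, because $i$ is a solution. So $\phi$ entails
\[
\theta_n:=\bigwedge_{l<m\le n}\varphi(\bar d[i_m],\bar c[j_l]).
\]
Under $\psi$, every search $j_m$ succeeds. A model of $\theta_n\land\psi$ therefore contains a ladder of length $n$ for $\lnot\varphi$. If $T$ is qf-stable, then $\theta_n$ is an interpolant for large $n$.

\section{Extending and Gluing Models}\label{sec:glue}

This section applies to $\Arr(T,\Delta)$ and to $\CALK(T)$. We denote the indices, the element structure and the arrays of $\cM$ by $I_\cM$, $E_\cM$ and $A_\cM$, and those of $\cM_s$ by $I_s$, $E_s$ and $A_s$. By extensionality, the arrays of a model may be viewed as functions. The \emph{full structure} over a non-empty set $I$ and a model $F$ of $T$ has all functions from $I$ to a sort of $F$ as arrays, with the obvious meaning for all symbols other than the diffs. Any choice of listings turns it into a model.

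Every $\Sigma$-term $t$ lifts to an array term $\map_t$. If $\delta$ is the $\Delta$-atom $\varphi(t_1,\dots,t_n)$, then $Z_\delta(\bar a)=Z_\varphi(\map_{t_1}(\bar a),\dots,\map_{t_n}(\bar a))$.

\begin{lem}\label{lem:witness}
Let $\cN$ be a substructure of a model $\cM$, let $\delta$ be a $\Delta$-atom and let $\bar c$ be a tuple from $A_\cN$. The set $Z_\delta(\bar c)$, computed in $\cM$, either is a finite subset of $I_\cN$ or meets $I_\cN$ in an infinite set.
\end{lem}
\begin{proof}
The diffs give a listing of this set, and their values lie in $\cN$.
\end{proof}

The next notion describes what may be stored at a new index.

\begin{defi}
Let $\cM$ be a model and let $F\supseteq E_\cM$ be a model of $T$. A \emph{column} of $\cM$ in $F$ is a map $p:A_\cM\to F$ such that $F\models\delta(p(\bar a))$ whenever $\delta$ is a $\Delta$-atom and $Z_\delta(\bar a)$ is finite. If $K$ is present, we also require $p(K(e))=e$ for all $e\in E_\cM$.
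\end{defi}

For example, if $\cU$ is a non-principal ultrafilter on $I_\cM$, then $a\mapsto[a]_\cU$ is a column in $E_\cM^{\cU}$.

\begin{lem}\label{lem:extend}
Let $I\supseteq I_\cM$ and let $p_i$, for $i\in I\setminus I_\cM$, be columns of $\cM$ in $F$. Put $\nu(a)(i)=a[i]$ for $i\in I_\cM$ and $\nu(a)(i)=p_i(a)$ otherwise. Together with the inclusions, $\nu$ embeds the diff-free reduct of $\cM$ in the full structure over $I$ and $F$. Moreover, $(\diff^j_\varphi(\bar a))_j$ is a listing of $Z_\varphi(\nu(\bar a))$. Thus $\nu$ embeds $\cM$ in a model with index set $I$.
\end{lem}
\begin{proof}
The map $\nu$ is injective and preserves reads, and also $K$ if present. It preserves $\map_f$ because $y=f(\bar x)$ is a $\Delta$-atom. It preserves writes because a column takes the same value on arrays that differ in finitely many places. Finally, $Z_\varphi(\nu(\bar a))\supseteq Z_\varphi(\bar a)$, with equality if the latter set is finite. This gives the claims about $\map_\varphi$ and about listings.
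\end{proof}

\begin{lem}\label{lem:glue}
Let $\cM_0,\cM_1$ be models with $\cM_0\cap\cM_1=\cN$ a common substructure. Let $F$ be a strong amalgam of $E_0,E_1$ over $E_\cN$ and let $I\supseteq I_0\cup I_1$. For $s=0,1$ and $i\in I\setminus I_s$, let $p_{s,i}$ be a column of $\cM_s$ in $F$, and let $\nu_s$ be the resulting map of Lemma~\ref{lem:extend}. Suppose that
\begin{itemize}
\item[(G1)] $\nu_0$ and $\nu_1$ agree on $A_\cN$, and
\item[(G2)] $\nu_0(a_0)=\nu_1(a_1)$ implies $a_0\in A_\cN$.
\end{itemize}
Then $\cM_0,\cM_1$ have a strong amalgam over $\cN$.
\end{lem}
\begin{proof}
If $\nu_0(a_0)=\nu_1(a_1)$, then $a_0=a_1\in A_\cN$ by (G1), (G2) and injectivity. In the full structure over $I$ and $F$, give each tuple $\nu_s(\bar a)$ the listings that $\bar a$ has in $\cM_s$. A tuple in both images comes from $\cN$, so there is no conflict. Choose arbitrary listings for all other tuples.
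\end{proof}

\begin{exa}\label{exa:atoms}
Let $\Sigma$ consist of one uninterpreted binary function $f$, and let $\Delta=\{x=y\}$. The following pointwise version of a familiar example about congruence (cf.\ \cite{GM08}) is an inconsistent pair:
\[
\map_f(a,c_1)=d_1\land\map_f(a,c_2)=d_2,\qquad c_1[j]=c_2[j]\land d_1[j]\ne d_2[j].
\]
Satisfy the first formula in a full model over $\mathbb N$ and the term algebra on $g,g_1,g_2$, with $a,c_1,c_2$ constantly equal to $g,g_1,g_2$. Let $\cN$ be generated by $c_1,c_2,d_1,d_2$. Its arrays are eventually constant, with values in the subalgebra $B$ freely generated by $g_1,g_2,f(g,g_1),f(g,g_2)$. Let $h$ be the endomorphism of $B$ that sends $g_2$ to $g_1$ and fixes the other three generators. Applying $h$ to eventual values gives a column of $\cN$. By Lemma~\ref{lem:extend}, $\cN$ also extends to a model of the second formula. So the pair has no quantifier-free interpolant in $\Arr(T,\Delta)$.
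\end{exa}

\section{Interpolation without Constant Arrays}\label{sec:noK}

We isolate two conditions on $\Delta$. In both, $\alpha$ and $\alpha'$ range over finite conjunctions of $\Delta$-atoms, and the displayed variables are pairwise distinct.
\begin{itemize}
\item[(P)] If $\beta$ is quantifier-free and $\alpha(\bar x,\bar y)\vdash\beta(\bar y)$, then $\alpha\vdash\gamma$ and $\gamma\vdash\beta$ for some finite conjunction $\gamma(\bar y)$ of $\Delta$-atoms.
\item[(D)] If $\alpha(x,\bar z,\bar y)\land\alpha'(x',\bar z',\bar y)\vdash x=x'$, then $\alpha\land\alpha'\vdash x=t(\bar y)$ for some term $t$.
\end{itemize}
Condition (D) is a form of the equality interpolation of Yorsh and Musuvathi \cite{YM05}.

\begin{thm}\label{thm:noK}
If $T$ has strong amalgamation and $\Delta$ satisfies \emph{(P)} and \emph{(D)}, then $\Arr(T,\Delta)$ has strong amalgamation.
\end{thm}
\begin{proof}
Let $\cM_0\cap\cM_1=\cN$. Take a variable $x_a$ for each $a\in A_0\cup A_1$. Let $\Gamma_s$ be the set of $\Delta$-atoms $\delta(x_{\bar a})$ such that $\bar a$ is from $A_s$ and $Z_\delta(\bar a)$ is finite in $\cM_s$. The columns of $\cM_s$ are exactly the solutions of $\Gamma_s$ in models containing $E_s$.

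Each finite subset of $\Gamma_s$ holds at all but finitely many indices of $\cM_s$. By compactness, $\Gamma_s$ therefore contains every $\Delta$-atom in its variables that it entails. By Lemma~\ref{lem:witness}, $\Gamma_0$ and $\Gamma_1$ contain the same atoms in the variables $x_c$, $c\in A_\cN$. Call this common part $\Gamma_\cN$.

\smallskip\noindent\emph{Claim.} Every solution $r$ of $\Gamma_\cN$ in a model $F$ of $T$ extends to a solution of $\Gamma_s$ in a model containing $F$.

Let $\Theta$ be the set of quantifier-free formulas in the variables $x_c$, $c\in A_\cN$, that $r$ satisfies. Suppose $\Gamma_s\cup\Theta$ is unsatisfiable. Then $\alpha\vdash\lnot\theta$ for some conjunction $\alpha$ of members of $\Gamma_s$ and some $\theta\in\Theta$. Take $\gamma$ from (P). Its conjuncts lie in $\Gamma_\cN$, so $r$ satisfies $\gamma$ and hence $\lnot\theta$, which is absurd. Thus $\Gamma_s\cup\Theta$ has a solution $p$ in a model $F'$. The assignment $r(c)\mapsto p(c)$ induces an isomorphism of the generated substructures. Amalgamating $F$ and $F'$ along it proves the claim.

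\smallskip\noindent\emph{Construction.} Start with a strong amalgam $F$ of $E_0,E_1$ over $E_\cN$, and enlarge it as follows. For $i\in I_{1-s}\setminus I_\cN$, the map $c\mapsto c[i]$ solves $\Gamma_\cN$ by Lemma~\ref{lem:witness}. Extend it to a column $p_{s,i}$ of $\cM_s$ by the claim.

Next, add a new index $i$ for each pair $a_0\in A_0\setminus A_\cN$, $a_1\in A_1\setminus A_\cN$ of the same sort for which $\Gamma_0\cup\Gamma_1\cup\{x_{a_0}\ne x_{a_1}\}$ is satisfiable. A model of this set satisfies the same variable-free literals as $E_0$, since the true ones belong to $\Gamma_0$. It can therefore be amalgamated with $F$ over the substructure generated by the empty set. Let $p_{0,i}$ and $p_{1,i}$ be the two restrictions of the solution so obtained. Condition (G1) holds by construction.

\smallskip\noindent\emph{Verification of \textup{(G2)}.} Suppose $\nu_0(a_0)=\nu_1(a_1)$ and $a_0\notin A_\cN$. Then $a_1\notin A_\cN$, by (G1) and injectivity. No index was added for this pair, so $\Gamma_0\cup\Gamma_1\vdash x_{a_0}=x_{a_1}$. By compactness and (D), there is $d=\map_t(\bar c)\in A_\cN$ such that $\Gamma_0\cup\Gamma_1\vdash x_{a_s}=x_d$ for $s=0,1$. By the claim, every solution of $\Gamma_s$ extends to a solution of $\Gamma_0\cup\Gamma_1$. Hence $\Gamma_s$ alone entails $x_{a_s}=x_d$, and so contains it.

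In particular, $a_0$ and $d$ differ at only finitely many indices. For $i\in I_0\setminus I_\cN$ we have
\[
a_0[i]=p_{1,i}(a_1)=p_{1,i}(d)=d[i].
\]
For $i\in I_\cN$ we have $a_0[i]=a_1[i]\in E_0\cap E_1=E_\cN$. So $a_0$ is obtained from $d$ by finitely many writes with arguments in $\cN$. This contradicts $a_0\notin A_\cN$. Lemma~\ref{lem:glue} now applies.
\end{proof}

\begin{cor}\label{cor:noK}
If $T$ has a ground term of each sort and general quantifier-free interpolation, then $\CAL(T)$ has general quantifier-free interpolation.
\end{cor}
\begin{proof}
By Theorems~\ref{thm:bgr} and~\ref{thm:noK}, it is enough to check (P) and (D). For (P), take $\gamma=\beta$. For (D), suppose $\alpha\land\alpha'\vdash x=x'$. In any model of $\alpha\land\alpha'$, the value of $x$ lies in the substructure $B$ generated by the values of $\bar y$. Otherwise we could strongly amalgamate two copies of the model over $B$, interpret $x,\bar z$ in one copy and $x',\bar z'$ in the other, and obtain $x\ne x'$. By compactness, $\alpha\land\alpha'\vdash\bigvee_{m=1}^n x=t_m(\bar y)$ for some terms $t_m$. Since ground terms exist, we may assume $n\ge1$.

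The formulas $\alpha\land x=t_m$ and $\alpha'\land x'\ne t_m$ are jointly inconsistent. Let $\theta_m(\bar y)$ be an interpolant. Then $\alpha\land\alpha'\vdash\theta_m\leftrightarrow x=t_m$. The required term is the nested if-then-else that returns $t_m$ for the first $m$ such that $\theta_m$ holds, and $t_n$ if there is none.
\end{proof}

\begin{cor}[\cite{RR26}]\label{cor:rr}
The relational theory of \cite{RR26}, as described in Section~\ref{sec:arrays}, has general quantifier-free interpolation.
\end{cor}
\begin{proof}
A theory without axioms has strong amalgamation. For (P), let $\gamma$ be the conjunction of all atoms in $\bar y$ entailed by $\alpha$. Given a solution of $\gamma$, adjoin an element $*$ and make each $R\in\Sigma$ true on all tuples containing $*$. Give each variable that the equalities of $\alpha$ link to some $y$ in $\bar y$ the value of $y$, and give the others the value $*$. This satisfies $\alpha$, so the given solution satisfies $\beta$. For (D), a conjunction of atoms entails $x=x'$ only if a chain of its equalities links $x$ to $x'$. Such a chain passes through $\bar y$.
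\end{proof}

\section{Interpolation with Constant Arrays}\label{sec:K}

With $K$, a model $\cM_0$ can relate one of its own elements to \emph{every} entry of a shared array, including the entries at indices that belong only to $\cM_1$. An arbitrary amalgam of $E_0$ and $E_1$ may violate these constraints. We construct one in which such entries behave, from the other side, like limits of entries at shared indices.

In this section $T$ is qf-stable, has strong amalgamation and has a ground term of each sort. Every substructure of a model of $\CALK(T)$ is then a model. Fix one such model $\cN$. All formulas are quantifier-free, $\bar c$ ranges over tuples from $A_\cN$, and ultrafilters are on $I_\cN$ unless stated otherwise.

\subsection{Generic maps}

\begin{defi}
Let $F$ be a model of $T$ and let $E_\cN\subseteq B\subseteq F$. A map $r:A_\cN\to F$ is \emph{$\cU$-generic over $B$} if, for all $\varphi$, all $\bar c$ and all $\bar b$ from $B$,
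\[
F\models\varphi(r(\bar c),\bar b)\iff(\cU k)\ F\models\varphi(\bar c[k],\bar b).
\]
A \emph{$\cU$-sequence over $B$} is a sequence $r_1,r_2,\dots$ in which each $r_m$ is $\cU$-generic over $B$ together with the images of the earlier maps.
\end{defi}

These are the coheirs and Morley sequences of stability theory. The map $c\mapsto[c]_\cU\in F^\cU$ is $\cU$-generic over $F$, so iterated ultrapowers provide $\cU$-sequences. A subsequence of a $\cU$-sequence is again one. By induction on $n$, a $\cU$-sequence over $B$ satisfies, for $\bar b$ from $B$,
\begin{equation}\label{eq:iter}
\varphi(r_1(\bar c),\dots,r_n(\bar c),\bar b)\iff(\cU k_n)\cdots(\cU k_1)\ \varphi(\bar c[k_1],\dots,\bar c[k_n],\bar b).
\end{equation}

The first part of the next lemma is the double limit property, which goes back to Grothendieck \cite{Gro52}.

\begin{lem}\label{lem:stable}
\begin{enumerate}
\item Let $(\bar u_k)$ and $(\bar v_l)$ be families of tuples in a model of $T$, and let $\cU$ and $\cV$ be ultrafilters on their index sets. Then $(\cU k)(\cV l)\,\varphi(\bar u_k,\bar v_l)$ if and only if $(\cV l)(\cU k)\,\varphi(\bar u_k,\bar v_l)$.
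\item Suppose $\varphi$ has no ladder of length $n$. Let $r_1,\dots,r_n$ be a $\cU$-sequence over $E_\cN$ in $F$ and let $\bar w$ be from $F$. If $\varphi(r_m(\bar c),\bar w)$ holds for all $m\le n$, then $(\cU k)\,\varphi(\bar c[k],\bar w)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Otherwise, after negating $\varphi$ if necessary, we have both $(\cU k)(\cV l)\,\varphi$ and $(\cV l)(\cU k)\,\lnot\varphi$. Choose $k_1,l_1,k_2,l_2,\dots$ in turn. Take $k_m$ such that $(\cV l)\,\varphi(\bar u_{k_m},\bar v_l)$ and $\lnot\varphi(\bar u_{k_m},\bar v_{l_j})$ for $j<m$. Take $l_m$ such that $(\cU k)\,\lnot\varphi(\bar u_k,\bar v_{l_m})$ and $\varphi(\bar u_{k_j},\bar v_{l_m})$ for $j\le m$. Each choice is made in a finite intersection of members of an ultrafilter. The result is an infinite ladder.

(2) Suppose not. In an extension of $F$, continue the sequence by a $\cU$-sequence $r_{n+1},\dots,r_{2n}$ over $F$. Put $\bar b_m=r_m(\bar c)$, so that $\varphi(\bar b_m,\bar w)$ holds exactly when $m\le n$. For $1\le m\le n$, the window $(\bar b_{n-m+1},\dots,\bar b_{2n-m})$ has the same quantifier-free type as $(\bar b_1,\dots,\bar b_n)$ by \eqref{eq:iter}, and $\varphi(\cdot,\bar w)$ holds of exactly its first $m$ entries. Amalgamate $n$ copies of the model, identifying the $m$-th window in the $m$-th copy with $(\bar b_1,\dots,\bar b_n)$. The copies $\bar w_m$ of $\bar w$ satisfy $\varphi(\bar b_l,\bar w_m)$ exactly when $l\le m$. This is a ladder of length $n$.
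\end{proof}

\subsection{Amalgamating the elements}

The following lemma is a form of the existence and symmetry of non-forking extensions \cite{She90,Pil96}. We prove it directly, because $T$ need not be complete or have a model completion, and $E_\cN$ is merely a substructure. The last step imitates the usual argument about generic sets in stable groups \cite{Poi01}.

\begin{lem}\label{lem:indep}
Any two models $F_0,F_1$ of $T$ with $F_0\cap F_1=E_\cN$ have a strong amalgam over $E_\cN$ with the following property. For $s=0,1$ and every $\cU$, each map $r:A_\cN\to F_s$ that is $\cU$-generic over $E_\cN$ is $\cU$-generic over $F_{1-s}$.
\end{lem}
\begin{proof}
We must satisfy $T$, the diagrams of $F_0$ and $F_1$, and the requirements
\begin{itemize}
\item[(R1)] $e_0\ne e_1$, where $e_s\in F_s\setminus E_\cN$;
\item[(R2)] $\varphi(r(\bar c),\bar b)$, where $r:A_\cN\to F_s$ is $\cU$-generic over $E_\cN$, the tuple $\bar b$ is from $F_{1-s}$, and $(\cU k)\,\varphi(\bar c[k],\bar b)$.
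\end{itemize}
By compactness we need only treat finitely many requirements. Write them as $\lnot\sigma(\bar u,\bar v)$, where $\sigma$ ranges over a finite set of parameter-free formulas and $\bar u,\bar v$ are fixed tuples from $F_0,F_1$ respectively.

\smallskip\noindent\emph{Step 1: a homogeneous model.} By strong amalgamation, let $W_0$ be a model containing $F_0$ and infinitely many copies of $F_1$ over $E_\cN$, pairwise disjoint outside $E_\cN$, one of them being $F_1$. Given $W_n$, use amalgamation and ultrapowers to find a model $W_{n+1}\supseteq W_n$ such that
\begin{itemize}
\item each isomorphism between substructures of $W_n$ extends to an embedding $W_n\to W_{n+1}$;
\item for each $\cU$, some map $A_\cN\to W_{n+1}$ is $\cU$-generic over $W_n$.
\end{itemize}
Let $W=\bigcup_nW_n$. Every isomorphism between substructures of some $W_n$ extends to an automorphism of $W$, by extending it and its inverse alternately. Let $G$ be the group of automorphisms of $W$ that fix $E_\cN$ pointwise, and let $X$ and $Y$ be the orbits of $\bar u$ and $\bar v$. It is enough to find a pair $(g\bar u,g'\bar v)\in X\times Y$ that satisfies none of the formulas $\sigma$. We can then embed $F_0$ by $g$ and $F_1$ by $g'$.

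\smallskip\noindent\emph{Step 2: thin formulas.} Call $\sigma$ \emph{right-thin} if there are a sequence $(\bar y_n)_{n\in\mathbb N}$ in $Y$ and a bound $\ell$ such that each $\bar x\in X$ satisfies $\sigma(\bar x,\bar y_n)$ for at most $\ell$ values of $n$. Define \emph{left-thin} by exchanging the roles of $X$ and $Y$.

A formula from (R1) is right-thin, as the copies of $\bar v$ in $W_0$ show. Consider one from (R2) with $s=1$. Let $r_n:A_\cN\to W_{n+1}$ be $\cU$-generic over $W_n$. The tuples $r(\bar c)$ and $r_n(\bar c)$ have the same quantifier-free type over $E_\cN$, so some $g_n\in G$ sends the first to the second. Put $\bar y_n=g_n\bar v$. For $\bar x=g\bar u$, the formula $\sigma(\bar x,\bar y_n)$ says $\lnot\varphi(r_n(\bar c),g\bar b)$. Since $g$ fixes $E_\cN$, we have $(\cU k)\,\varphi(\bar c[k],g\bar b)$. Lemma~\ref{lem:stable}(2), applied to $\lnot\varphi$ and to subsequences of $(r_n)$, bounds the number of such $n$ independently of $g$. So $\sigma$ is right-thin. In the same way, a formula from (R2) with $s=0$ is left-thin.

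\smallskip\noindent\emph{Step 3: thin sets do not cover.} Consider the sets $\sigma(X,\bar y)=\{\bar x\in X\mid\sigma(\bar x,\bar y)\}$, where $\bar y\in Y$ and $\sigma$ is one of our right-thin formulas. We show that no finitely many of them cover $X$. They generate a Boolean algebra of subsets of $X$, and $G$ acts on its Stone space.

This space has no non-empty perfect subset. If it had one, repeated splitting would give countably many clopen sets that separate continuum many points from one another. These clopen sets involve countably many $\bar y$ and finitely many $\sigma$, contrary to Proposition~\ref{prop:count}(2). By compactness, the space therefore has a last non-empty Cantor--Bendixson derivative $Q$, which is finite and $G$-invariant.

Suppose some ultrafilter in $Q$ contains $\sigma(X,\bar y)$, and let $(\bar y_n)$ witness that $\sigma$ is right-thin. As $G$ is transitive on $Y$, each $\sigma(X,\bar y_n)$ belongs to a member of $Q$. A single member contains it for infinitely many $n$, and any finitely many of those sets have a common point. This contradicts thinness. Thus a member of $Q$ contains none of the generators, and no finitely many of them cover $X$. Symmetrically, no finitely many sets $\sigma(\bar x,Y)$ with $\sigma$ left-thin cover $Y$.

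\smallskip\noindent\emph{Step 4: conclusion.} Let $\rho$ be the disjunction of our right-thin formulas and $\lambda$ the disjunction of the left-thin ones. Suppose $\rho\lor\lambda$ holds throughout $X\times Y$. By Step 3 we can choose in turn $\bar x_n\in X$ with $\lnot\rho(\bar x_n,\bar y_m)$ for $m<n$, and $\bar y_n\in Y$ with $\lnot\lambda(\bar x_m,\bar y_n)$ for $m\le n$. Then $\rho(\bar x_m,\bar y_n)$ holds exactly when $m\le n$, contradicting qf-stability. Hence the pair required in Step 1 exists.
\end{proof}

Let $\cD$ be the Boolean algebra of the sets $\{k\in I_\cN\mid\varphi(\bar c[k])\}$. Thanks to $K$, allowing parameters from $E_\cN$ gives the same algebra. Write $\cU\sim\cV$ if $\cU\cap\cD=\cV\cap\cD$.

\begin{cor}\label{cor:stat}
If $\cU\sim\cV$, then a map that is $\cU$-generic over a model $F\supseteq E_\cN$ is also $\cV$-generic over $F$.
\end{cor}
\begin{proof}
The map $c\mapsto[c]_\cU\in E_\cN^\cU$ is both $\cU$-generic and $\cV$-generic over $E_\cN$. In the amalgam of $E_\cN^\cU$ and $F$ given by Lemma~\ref{lem:indep}, it has both properties over $F$. Therefore $(\cU k)\,\varphi(\bar c[k],\bar b)$ and $(\cV k)\,\varphi(\bar c[k],\bar b)$ are equivalent for all $\bar b$ from $F$.
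\end{proof}

\subsection{Amalgamating the arrays}

To verify (G2), we must be able to remove non-shared parameters from the description of an array whose values are shared.

\begin{lem}\label{lem:descent}
Let $F\supseteq E_\cN$ be a model of $T$, let $\bar e$ be from $F$ and let $t$ be a term. If $(\cU k)\ t(\bar c[k],\bar e)\in E_\cN$, then $(\cU k)\ t(\bar c[k],\bar e)=d[k]$ for some $d\in A_\cN$.
\end{lem}
\begin{proof}
Choose $n$ such that the formula $t(\bar z,\bar w)\ne t(\bar z,\bar w')$, split as $(\bar z;\bar w\bar w')$, has no ladder of length $n$. Let $r_1,\dots,r_n$ be a $\cU$-sequence over $F$ in a model $F'$, and let $B$ be the substructure generated by their images. It contains $E_\cN$, since $r_1(K(e))=e$ for $e\in E_\cN$.

Strongly amalgamate $F'$ with a copy of itself over $B$, and let $\bar e'$ be the copy of $\bar e$. The isomorphism onto the copy fixes $E_\cN$, so $(\cU k)\ t(\bar c[k],\bar e)=t(\bar c[k],\bar e')$. By Lemma~\ref{lem:stable}(2), $t(r_m(\bar c),\bar e)=t(r_m(\bar c),\bar e')$ for some $m$. This element lies in both copies and hence in $B$. After lengthening $\bar c$, it has the form $t'(r_1(\bar c),\dots,r_n(\bar c))$ for a term $t'$. By \eqref{eq:iter},
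\[
(\cU k_n)\cdots(\cU k_1)\quad t(\bar c[k_m],\bar e)=t'(\bar c[k_1],\dots,\bar c[k_n]).
\]
Fix $k_n,\dots,k_{m+1}$ so that the rest of the statement holds. The block $(\cU k_{m-1})\cdots(\cU k_1)$ is the quantifier of an ultrafilter on $I_\cN^{m-1}$. By Lemma~\ref{lem:stable}(1) we may move it in front of $(\cU k_m)$, and then fix $k_{m-1},\dots,k_1$ as well. Let $d$ be the result of applying $\map_{t'}$ to $\bar c$ in the $m$-th place and to $K(\bar c[k_l])$ in each place $l\ne m$.
\end{proof}

\begin{lem}\label{lem:lift}
Let $\cM\supseteq\cN$ be a model of $\CALK(T)$, let $F\supseteq E_\cM$ be a model of $T$, and let $r:A_\cN\to F$ be $\cU$-generic over $E_\cM$, with $\cU$ non-principal. Then $r$ extends to a column $p$ of $\cM$ in a model $F'\supseteq F$ such that
\begin{enumerate}
\item $p(a)=p(b)$ if and only if $(\cU k)\ a[k]=b[k]$;
\item if $p(a)\in F$ and $a[k]\in E_\cN$ for all $k\in I_\cN$, then $p(a)=p(d)$ for some $d\in A_\cN$.
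\end{enumerate}
\end{lem}
\begin{proof}
Let $p(a)\in E_\cM^\cU$ be the class of the restriction of $a$ to $I_\cN$. This is a column because $\cU$ is non-principal, and it satisfies (1). Let $H$ be the substructure generated by $E_\cM\cup p(A_\cN)$. By genericity, there is an embedding $H\to F$ that fixes $E_\cM$ and sends $p(c)$ to $r(c)$. Identify $H$ with its image and let $F'$ be a strong amalgam of $F$ and $E_\cM^\cU$ over $H$. If $p(a)\in F$, then $p(a)\in H$. Hence $(\cU k)\ a[k]=t(\bar c[k],\bar e)$ for some $t$, $\bar c$ and some $\bar e$ from $E_\cM$. Lemma~\ref{lem:descent} gives (2).
\end{proof}

\begin{thm}\label{thm:K}
If $T$ is qf-stable, has strong amalgamation and has a ground term of each sort, then $\CALK(T)$ has strong amalgamation.
\end{thm}
\begin{proof}
Let $\cM_0\cap\cM_1=\cN$. Start with the amalgam $F$ of $E_0,E_1$ given by Lemma~\ref{lem:indep}. We enlarge it to obtain the columns needed in Lemma~\ref{lem:glue}.

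\smallskip\noindent\emph{Existing indices.} Let $i\in I_{1-s}\setminus I_\cN$. Consider the sets $\{k\in I_\cN\mid\varphi(\bar c[k])\}$ for which $\varphi(\bar c[i])$ holds. They are closed under finite intersections, and they are infinite by Lemma~\ref{lem:witness}. So some non-principal ultrafilter $\cU_i$ contains them all. Since $K$ supplies the parameters, the map $c\mapsto c[i]$ is $\cU_i$-generic over $E_\cN$. By the choice of $F$, it is $\cU_i$-generic over $E_s$. Let $p_{s,i}$ be its extension to $\cM_s$ given by Lemma~\ref{lem:lift}.

\smallskip\noindent\emph{New indices.} Add an index $i$ for each ordered pair $(\cU,\cV)$ of non-principal ultrafilters with $\cU\sim\cV$. Passing to an ultrapower, take a map $r$ that is $\cU$-generic over the current model. It is also $\cV$-generic over that model, by Corollary~\ref{cor:stat}. Apply Lemma~\ref{lem:lift} to $\cM_1$, $r$ and $\cV$ to get $p_{1,i}$. Then, starting from the resulting model, apply it to $\cM_0$, $r$ and $\cU$ to get $p_{0,i}$. Condition (G1) holds by construction.

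\smallskip\noindent\emph{Verification of \textup{(G2)}.} Suppose $\nu_0(a_0)=\nu_1(a_1)$. Then $a_0$ and $a_1$ have the same restriction $h$ to $I_\cN$, and $h$ takes values in $E_0\cap E_1=E_\cN$. For $d\in A_\cN$ of the same sort, put $S_d=\{k\in I_\cN\mid h(k)=d[k]\}$. We first show that
\begin{equation}\label{eq:local}
\text{for all non-principal }\cU\sim\cV\text{ there is }d\in A_\cN\text{ with }S_d\in\cU\cap\cV.
\end{equation}
Let $i$ be the index added for $(\cU,\cV)$. The element $p_{0,i}(a_0)=p_{1,i}(a_1)$ was present before $p_{0,i}$ was constructed. By Lemma~\ref{lem:lift}(2), it equals $p_{0,i}(d)=p_{1,i}(d)$ for some $d\in A_\cN$. Now Lemma~\ref{lem:lift}(1), applied to both columns, gives \eqref{eq:local}.

Fix a non-principal $\cU$, and use \eqref{eq:local} to choose $d_\cU$ with $S_{d_\cU}\in\cU$. Let $\cV\sim\cU$ be non-principal and take $d$ as in \eqref{eq:local}. The set on which $d$ and $d_\cU$ agree lies in $\cU\cap\cD$, and hence in $\cV$. So $S_{d_\cU}\in\cV$. It follows that there is $D_\cU\in\cU\cap\cD$ with $D_\cU\setminus S_{d_\cU}$ finite. Otherwise the sets $D\setminus S_{d_\cU}$, for $D\in\cU\cap\cD$, would all lie in one non-principal ultrafilter $\cV$, and then $\cV\sim\cU$ but $S_{d_\cU}\notin\cV$.

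Finitely many of the sets $D_\cU$ cover all but finitely many points of $I_\cN$. If not, some non-principal $\cV$ would contain the complement of every $D_\cU$, including that of $D_\cV$. These sets belong to $\cD$, so pointwise if-then-else combines the corresponding arrays $d_\cU$ into one $d\in A_\cN$ that agrees with $h$ outside a finite set. (If $I_\cN$ is finite, any array of $\cN$ of the right sort will do.) Since $h$ takes values in $E_\cN$, finitely many writes make $d$ agree with $h$ on all of $I_\cN$.

Finally, let $i\in I_0\setminus I_\cN$. As $a_1$ and $d$ agree on $I_\cN$, Lemma~\ref{lem:lift}(1) gives
\[
a_0[i]=p_{1,i}(a_1)=p_{1,i}(d)=d[i].
\]
Thus $a_0=d\in A_\cN$ by extensionality, and Lemma~\ref{lem:glue} applies.
\end{proof}

\section{Classification of the Element Theories}\label{sec:class}

In this section $T$ has a ground term of each sort. We show that both hypotheses of the positive results are necessary. For the first, the reason is that a diff can act as an uninterpreted function.

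\begin{prop}\label{prop:necstrong}
If $\CAL(T)$ or $\CALK(T)$ has amalgamation, then $T$ has strong amalgamation.
\end{prop}
\begin{proof}
Let $E_0,E_1$ be models of $T$ with $E_0\cap E_1=B$ a common substructure. Let $\cM_s$ be the full structure over $\{0,1\}$ and $E_s$, and write $\hat e$ for the constant function with value $e$. Choose the same listings in both structures for tuples of $B$-valued arrays. For $e\in E_s\setminus B$, arrange that $\diff^1_{x\ne x}(\hat e)=s$. The indices, $B$ and the $B$-valued arrays form a common substructure $\cN$.

Let $\cM$ be an amalgam over $\cN$. Lemma~\ref{lem:witness}, applied to $\bot$, gives $I_\cM=\{0,1\}$. Suppose that $e_0\in E_0\setminus B$ and $e_1\in E_1\setminus B$ have the same image. By extensionality, so do $\hat e_0$ and $\hat e_1$. Applying $\diff^1_{x\ne x}$ gives $0=1$, which is impossible. Hence $E_\cM$ is a strong amalgam.
\end{proof}

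The second proof uses the alternation between even and odd positions from \cite{HS19}.

\begin{prop}\label{prop:necstable}
If a quantifier-free formula $\varphi(\bar x;\bar y)$ has the order property, then the pair \eqref{eq:pair} has no quantifier-free interpolant in $\CALK(T)$.
\end{prop}
\begin{proof}
Reversing ladders and using compactness, find a model $E$ of $T$ with tuples $\bar u_m,\bar v_m$, for $m\in\mathbb N$, such that $\varphi(\bar u_m,\bar v_k)$ holds exactly when $m\ge k$. Let $\cN$ be a full model over $\mathbb N$ and $E$. Put $\bar c[k]=\bar v_{2k+1}$. Put $\bar d[k]=\bar u_{2k+1}$ for even $k$ and $\bar d[k]=\bar u_{2k}$ for odd $k$. Then
\[
\varphi(\bar d[m],\bar c[k])\iff m>k,\ \text{or}\ m=k\text{ and }k\text{ is even}.
\]
Let $\cU$ be a non-principal ultrafilter on $\mathbb N$. By Lemma~\ref{lem:extend}, we can extend $\cN$ by one index $\infty$ carrying the column $a\mapsto[a]_\cU$. For all $k\in\mathbb N$ we then have $\varphi(\bar d[\infty],\bar c[k])$ and $\lnot\varphi(\bar d[k],\bar c[\infty])$. Moreover, $\varphi(\bar d[\infty],\bar c[\infty])$ holds exactly when $\cU$ contains the set of even numbers.

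So one choice of $\cU$ gives an extension that satisfies $\phi$ with $i=\infty$, and another gives an extension that satisfies $\psi$ with $j=\infty$. A quantifier-free formula in $\bar c,\bar d$ has the same truth value in both, namely its value in $\cN$.
\end{proof}

\begin{thm}\label{thm:main}
Let $T$ be a universal theory with a ground term of each sort.
\begin{enumerate}
\item The following are equivalent: $\CAL(T)$ has quantifier-free interpolation; $\CAL(T)$ has general quantifier-free interpolation; $T$ has general quantifier-free interpolation.
\item The following are equivalent: $\CALK(T)$ has quantifier-free interpolation; $\CALK(T)$ has general quantifier-free interpolation; $T$ has general quantifier-free interpolation and is qf-stable.
\end{enumerate}
\end{thm}
\begin{proof}
We use Theorem~\ref{thm:bgr} throughout. General interpolation implies plain interpolation. Plain interpolation implies the conditions on $T$ by Propositions~\ref{prop:necstrong} and~\ref{prop:necstable}. These conditions imply general interpolation by Corollary~\ref{cor:noK} and Theorem~\ref{thm:K}.
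\end{proof}

\begin{exa}
By Proposition~\ref{prop:count}(1), qf-stability can be tested on atoms. An atom of the form $t(\bar x)=t'(\bar y)$ has no ladder of length two, and neither has an atom that involves only one side.
\begin{enumerate}
\item \emph{Uninterpreted symbols.} If $T$ has no axioms, then $\CAL(T)$ has general interpolation. The theory $\CALK(T)$ has plain or general interpolation exactly when all function symbols and all relation symbols other than equality have arity at most one. In that case every atom has one of the two forms above. A symbol of larger arity can be interpreted so as to produce any ladder.
\item \emph{Arithmetic.} Linear real arithmetic with rational coefficients and linear integer arithmetic with division by constants are universal and have strong amalgamation \cite{BGR14}. For both, $\CAL(T)$ has general interpolation. Because of $x\le y$, the theory $\CALK(T)$ lacks plain interpolation.
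\item \emph{Bit-vectors.} The theory of a finite structure with all elements named is universal, has strong amalgamation and is qf-stable. So $\CALK(T)$ has general interpolation for bit-vectors of any fixed width, with all their operations and comparisons.
\item \emph{Linear equations.} Vector spaces over a fixed field have strong amalgamation, by pushouts, and every atom is equivalent to some $t(\bar x)=t'(\bar y)$. So $\CALK(T)$ has general interpolation.
\item \emph{Integral domains.} These have amalgamation but not strong amalgamation, as $x^2+1$ has at most two roots. So $T$ has plain interpolation and $\CAL(T)$ does not.
\item \emph{Nested arrays.} The theory $\CAL(T)$ is itself universal and has a ground term of each sort. Part (1) of the theorem can therefore be iterated, with a new index sort at each level. On the other hand, suppose that a model of $T$ has two elements in some sort. Then $a[i]=e$ has the order property, and $\CALK(\CAL(T))$ lacks plain interpolation.
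\end{enumerate}
\end{exa}

Iterated diffs can force the index set to be finite, so the combination theorem of \cite{BGR14} for stably infinite theories does not allow us to add an index theory. A direct argument does.

\begin{prop}\label{prop:index}
Let $S$ be $\CAL(T)$ or $\CALK(T)$. Let $T_I$ be a universal theory whose only sort is the index sort and whose symbols are new. If $S$ and $T_I$ have general quantifier-free interpolation, then so does $S\cup T_I$.
\end{prop}
\begin{proof}
Let $\cM_0,\cM_1$ be models of $S\cup T_I$ with a common substructure $\cN$, and let $\cM$ be a strong amalgam of their reducts to the language of $S$. If $I_\cN$ is finite, then $I_\cM=I_\cN$ by Lemma~\ref{lem:witness}, and we keep the index structure of $\cN$.

Otherwise, let $J$ be a strong amalgam of the $T_I$-models $I_0,I_1$ over $I_\cN$. It is infinite, so after passing to an elementary extension we may assume $|J|>|I_\cM|$. Identify $I_\cM$ with a subset of $J$ by an injection that fixes $I_0\cup I_1$. Extend $\cM$ to the index set $J$ by Lemma~\ref{lem:extend}, using at each new index the column given by a non-principal ultrafilter on $I_\cM$. The result is a strong amalgam for $S\cup T_I$.
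\end{proof}

\section{Conclusion}\label{sec:concl}

We have characterised the universal element theories, with a ground term of each sort, over which the array logics of Definition~\ref{def:cal} have quantifier-free interpolants. In both logics, plain and general interpolation coincide. Without constant arrays they amount to general interpolation for the elements, and with constant arrays qf-stability is needed as well.

The proofs are semantic. When the signature is effectively given and $T$ is recursively axiomatised, the interpolants whose existence we prove can be found by enumerating formulas and proofs, but we obtain no bound on their size. It remains to design a practical procedure. Section~\ref{sec:example} suggests that, with constant arrays, the length of the longest ladders will influence how deeply such a procedure nests diffs.

\end{document}
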